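# Technical Note on Piecing Together the Stationary Distribution of the Hospital Midnight Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Shi approximate the stationary midnight count of a hospital queue by joining a Gaussian and an exponential density continuously. This note asks how two such pieces should be joined, and how accurate the result can be. For $N$ beds, Poisson arrivals, daily discharge probability $\mu\le 1/3$ and any offered load $R<N$, we prove that an explicit Poisson–geometric formula has total variation error at most $C\min\{\mu^{3/2},\mu^2\sqrt R\}$ and Wasserstein error at most $C\mu^2\sqrt R$, with $C$ universal. Both orders are attained in the quality- and efficiency-driven (QED) regime with $\mu\to0$, where we find the leading error of the distribution function. For the discrete-time diffusion, the two pieces should be joined with a jump by the factor $2/(2-\mu)$.

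&nbsp;

In the single-pool inpatient model of Dai and Shi [5, 6], time-of-day performance is computed from the stationary distribution of the midnight count, for which no closed form is known. Their technical note [5] replaces the count by a discrete-time diffusion. Following Browne and Whitt [3], it then approximates the stationary density by a Gaussian piece below capacity and an exponential piece above capacity, weighted to make the density continuous. No error bound is given.

The true density is continuous, so this choice of weights looks forced. We ask whether it is the right one, and how well any two-piece formula can do. For small $\mu$, the continuous formula has total variation error of order $\mu$, whereas the Erlang C weights give order $\mu^{3/2}$. The improved bound holds for the original queue, at every size and load. In the QED regime, what remains is a boundary layer at capacity that no choice of weights can remove.

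Section 1 proves the error bounds for the queue. Section 2 computes the boundary layer and derives matching lower bounds. Section 3 returns to the discrete-time diffusion, and also proves the square-integrability conjecture of [5].

## 1 Error bounds for the single-pool model

Each day, every customer in service leaves with probability $\mu$, and a Poisson number of customers with mean $\Lambda$ arrives. Thus the midnight count satisfies
$$X_{k+1}=X_k-\mathrm{Bin}(X_k\wedge N,\mu)+\mathrm{Poisson}(\Lambda).$$
We assume $0<R=\Lambda/\mu<N$ and write
$$\rho=\frac RN,\quad \delta=N-R,\quad \beta=\frac{\delta}{\sqrt N},\quad a=1-\mu,\quad b=1-\frac\mu2,\quad \lambda=\sqrt{1+N\mu}.$$
Let $\pi$ be the stationary distribution of the *centered* count $X_k-N$. It exists, is unique and has a finite mean, by the Foster–Lyapunov criterion with the function $x^2$.

Let $\alpha$ be the Erlang C delay probability, defined by
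$$\frac{\alpha}{1-\alpha}=\frac{R^N/(N!\,(1-\rho))}{\sum_{n<N}R^n/n!}.$$
With $\hat\rho=bR/(\delta+bR)$, our two-piece formula is
$$\hat\pi(x)=\begin{cases}(1-\alpha)\,\dfrac{R^{N+x}/(N+x)!}{\sum_{n<N}R^n/n!}, & -N\le x<0,\\[2mm] \alpha(1-\hat\rho)\hat\rho^{\,x}, & x\ge0.\end{cases}\tag{1}$$
We use $d_W$, $d_{TV}$ and $d_K$ for the Wasserstein-1, total variation and Kolmogorov distances.

**Theorem 1.** *There is a universal constant $C$ such that, for all $N\ge1$, $0<R<N$ and $0<\mu\le1/3$,*
$$d_W(\pi,\hat\pi)\le C\mu^2\sqrt R,\qquad d_{TV}(\pi,\hat\pi)\le \frac{C\mu^2\sqrt R}{\lambda}\le C\min\{\mu^{3/2},\mu^2\sqrt R\}.$$

In particular, the probability that all beds are full at midnight is within $C\mu^{3/2}$ of $\alpha$. The mean queue length is within $C\mu^2\sqrt R$ of $1-\mu/2$ times its Erlang C value.

The ingredients of (1) are classical heuristics for $M/G/N$ queues. Erlang probabilities below capacity are used in [9, 13], geometric tails in [11], and $b$ is the Lee–Longton factor [12] for geometric service. Our contribution is the error analysis.

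The closest error bounds we know are those of Dai and Shi [6] and Feng and Shi [7], obtained by Stein's method for continuous densities. For $\mu\propto R^{-s}$ and specified load regimes, [7] bounds $d_W/\sqrt R$ by $O(R^{-s/2})$ if $1/2\le s<1$, and by $O(R^{-1/2})$ if $s\ge1$. Theorem 1 gives $O(R^{-2s})$ for the lattice formula (1), for every $s>0$ and uniformly in the load. For $\mu=N^{-1/2}$, Braverman, Dai and Fang [2] report numerical evidence of the rate $1/N$ for a higher-order diffusion approximation. Theorem 1 proves that rate for (1), in the scaled Wasserstein distance. We have not computed $C$, and for fixed $\mu$ our scaled bounds do not vanish as $N\to\infty$.

The proof compares $\hat\pi$ with its image after one day and propagates the difference through the chain itself, in the spirit of [1]. The key step is to remove the boundary layer first, by solving a random-walk equation exactly. We compute the one-day residual in Section 1.2, construct this corrector in Section 1.3, and control the propagation in Section 1.4.

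### 1.1 Notation

The letters $c,C$ denote positive universal constants. We write $f\lesssim g$ if $f\le C(1+\beta)^Cg$. Such factors are harmless because, for each fixed $p$,
$$\alpha(1+\beta)^p\le C_p\sqrt\rho.\tag{2}$$
To see this, note first that $\alpha\le\rho$, since an Erlang C system has $R$ busy servers on average. Next, let $Z$ be Poisson with mean $R$. Then $\mathbb P(Z\le N)\ge1/2$, and Stirling's formula gives
$$\alpha(1-\rho)\le2\,\mathbb P(Z=N)\le N^{-1/2}e^{N(1-\rho+\log\rho)}\le N^{-1/2}e^{-\beta^2/2}.$$
Hence $\alpha\le\min\{1,\beta^{-1}e^{-\beta^2/2}\}$, and (2) follows from $\alpha\le\sqrt\rho\sqrt\alpha$.

For a summable sequence $m$ on $\mathbb Z$, put
$$\|m\|=\sum_x|m(x)|,\qquad \|m\|_-=\sum_xx^-|m(x)|,\qquad F_m(y)=\sum_{x\le y}m(x).$$
Thus $d_W(\pi,\hat\pi)=\|F_{\pi-\hat\pi}\|$. Throughout, $z=e^{it}$ with $|t|\le\pi$, $u=1-z$, and $\check m(t)=\sum_xm(x)z^x$. The norms of a periodic function are those of its coefficient sequence. We have $\|fg\|\le\|f\|\|g\|$. If $f$ contains only nonnegative powers of $z$, we also have $\|fg\|_-\le\|f\|\|g\|_-$.

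It is convenient to extend the centered chain to all of $\mathbb Z$. Let $A$ be Poisson with mean $\Lambda$, and define, with independent summands,
$$\Delta_i=A-\mathrm{Bin}(N-i,\mu)\quad(0\le i\le N),\qquad \Delta_i=A+\mathrm{Bin}(i-N,\mu)\quad(i>N).$$
Let $P(x,\cdot)$ be the law of $x+\Delta_{x^-}$, and let $K(x,\cdot)$ be the law of $x+\Delta_0$. On $x\ge-N$, $P$ is the transition kernel of the centered count. The kernel $K$ is the random walk that the count follows while all beds are full.

For $a\le s\le1$, let $\varphi_s=e^{\chi_s}$, where
$$\chi_s=-(1-s)Ru+N\log\frac{1-su}{z}.$$
The number $(1-su)/z=s+(1-s)/z$ has real part at least $1/3$ and modulus at most $1$, and we use the principal logarithm. Write $\chi=\chi_a$. Then $e^\chi$ is the characteristic function of $\Delta_0$.

### 1.2 One-day residual

Let $r=\hat\pi P-\hat\pi$ and $w(s)=(s-a)(1-s)/2$.

**Proposition 1.** *The residual has the transform*
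$$\check r=-\frac{\alpha\delta Ru^3}{\delta+bRu}\int_a^1w(s)\,\frac{(\delta-1+sRu)\,\varphi_s}{(1-su)^2}\,ds.\tag{3}$$

*Proof for Proposition 1.* Let $\Pi(z)=\sum_{x<0}\hat\pi(x)z^{N+x}$. Since $R\hat\pi(-1)=\alpha\delta$, we have $R\Pi(z)-\Pi'(z)=\alpha\delta z^{N-1}$. Define
$$H(s)=e^{sRu}\Big[\Pi(1-su)+(1-su)^N\frac{\alpha\delta}{\delta+bRu}\Big].$$
The generating function of the uncentered count is $e^{-Ru}H(1)$ under $\hat\pi$. Under $\hat\pi P$ it is $e^{-Ru}H(a)$, because only customers in service can leave.

With $g(v)=e^{Rv}(1-v)^{N-1}$, differentiation gives
$$H'(s)=\alpha\delta u\,g(su)\Big[1-\frac{\delta+sRu}{\delta+bRu}\Big]=\frac{\alpha\delta Ru^2}{\delta+bRu}\,(b-s)\,g(su).$$
Now $b-s=w'(s)$ and $w(a)=w(1)=0$. Integrating by parts,
$$H(a)-H(1)=\frac{\alpha\delta Ru^3}{\delta+bRu}\int_a^1w(s)g'(su)\,ds.$$
Substituting $g'(v)=-e^{Rv}(1-v)^{N-2}(\delta-1+Rv)$ and multiplying by $z^{-N}e^{-Ru}$ gives (3). ∎

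The factor $u^3$ says that one day leaves the first two moments of $\hat\pi$ unchanged. It appears because $b$ is the midpoint of $[a,1]$.

### 1.3 Boundary-layer corrector

**Proposition 2.** *There is a real summable sequence $L$ such that $\ell(x)=L(x)-L(x-1)$ solves $\ell-\ell K=r$, and*
$$\|L\|\lesssim\alpha\mu^2(1+\delta),\qquad \|\ell\|\lesssim\alpha\mu^2\delta/\lambda,\qquad \|\ell\|_-\lesssim\alpha\mu^2\delta.\tag{4}$$

*Proof for Proposition 2.* We take $\check L=\check r/(u(1-e^\chi))$, factor it, and estimate the factors.

**Factorization.** Differentiating $\chi_s$ in $s$ gives
$$\chi=u\int_a^1\Big(\frac N{1-su}-R\Big)ds.$$
Let $\kappa>0$ be the unique solution of $\int_a^1N(1+s\kappa)^{-1}ds=\mu R$. It satisfies $\kappa\le\delta/(aR)$, and
$$\chi=\frac{\mu Nu(\kappa+u)}{(1+\kappa)z}\,B,\qquad B=\frac1\mu\int_a^1\frac{s(1+\kappa)}{1+s\kappa}\cdot\frac z{1-su}\,ds.$$
The first factor of the integrand lies in $[a,1]$, and the second has real part at least $1/3$. Hence $\operatorname{Re}B\ge2/9$. Moreover, $B=1+O(\mu)$, and the first two $t$-derivatives of $B$ are bounded by $C$. By (3),
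$$\check L=\frac{\alpha\delta\rho}{\mu}\int_a^1w(s)\,G_sM_s\,ds,\tag{5}$$
where
$$G_s=\frac{(1+\kappa)u}{\kappa+u}\cdot\frac{\delta-1+sRu}{\delta+bRu},\qquad M_s=\frac{z}{B(1-su)^2}\cdot\frac{\chi\,\varphi_s}{e^\chi-1}.$$

**The rational factor.** For $0<q<1$ we have $\|(1-z)/(1-qz)\|=2$. This gives
$$\Big\|\frac{(1+\kappa)u}{\kappa+u}\Big\|=2,\qquad \Big\|\frac u{\delta+bRu}\Big\|=\frac2{\delta+bR}\le\frac3N.$$
Also, $\delta/(\delta+bRu)$ is a probability generating function, so
$$\Big\|\frac{\delta+sRu}{\delta+bRu}\Big\|\le\frac sb+\Big|1-\frac sb\Big|\le2.$$
Separating the term $-1$ in the numerator of $G_s$, we obtain $G_s=G_s^{(1)}-G^{(2)}$. Both terms contain only nonnegative powers of $z$, and
$$\|G_s^{(1)}\|\le4,\qquad\|G^{(2)}\|\le2/\delta,\qquad\|uG^{(2)}\|\le6/N.\tag{6}$$

**The smooth factor.** Say that a smooth periodic function $f$ has *width* $l\ge1$ if
$$|f^{(j)}(t)|\lesssim l^j(1+l|t|)^{-2},\qquad j=0,1,2.$$
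Such a function satisfies
$$\|f\|\lesssim1,\qquad\|uf\|\lesssim1/l,\qquad\|f\|_-\lesssim l,\qquad\|uf\|_-\lesssim1.\tag{7}$$
Indeed, Cauchy–Schwarz and Parseval give the Carlson–Beurling inequality
$$\|g\|^2\le Cl\int_{-\pi}^{\pi}\big(|g|^2+l^{-2}|g'|^2\big)dt.$$
Each of $g=f,\ luf,\ f'/l,\ (uf)'$ satisfies $|g|+|g'|/l\lesssim(1+l|t|)^{-1}$, and so has norm $\lesssim1$. Since $\|f\|_-\le\|f'\|$, this proves (7).

Let $\lambda_s=\sqrt{1+N(1-s)}\le\lambda$. We claim that, for $a\le s<1$,
$$M_s=\frac\mu{1-s}M_s^{(1)}+M_s^{(2)},\tag{8}$$
where $M_s^{(1)}$ has width $\lambda_s$ and $M_s^{(2)}$ has width $\lambda$.

The definition of $\chi_s$ and the identity $|1-su|^2=1-2s(1-s)(1-\cos t)$ give
$$\chi_s(0)=0,\quad|\chi_s'(0)|=(1-s)\delta\le\beta\lambda_s,\quad|\chi_s''|\le CN(1-s),\quad\operatorname{Re}\chi_s\le-cN(1-s)t^2.\tag{9}$$
Consequently $|\varphi_s^{(j)}|\lesssim\lambda_s^je^{-c\lambda_s^2t^2}$ for $j\le2$. Write
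$$\frac{\chi}{e^\chi-1}=-\chi+\tau(\chi),\qquad\tau(v)=\frac{ve^v}{e^v-1}.$$
The function $(1-s)\chi/\mu$ obeys the first three relations in (9). Therefore its product with $\varphi_s$ has width $\lambda_s$.

For the other term, put $y=\sqrt{N\mu}\,|t|$, so that $|\chi|\le\beta y+Cy^2$. If $|\chi|>1$, then $y\ge c/(1+\beta)$, and
$$|e^\chi-1|\ge1-e^{-cy^2}\ge c(1+\beta)^{-2}.$$
If $|\chi|\le1$, then $\tau,\tau',\tau''$ are bounded at $\chi$, and $|e^\chi|\ge1/e$. In both cases $|\tau^{(j)}(\chi)|\lesssim(1+|\chi|)|e^\chi|$ for $j\le2$. By (9) and the chain rule, $\tau(\chi)\varphi_s$ has width $\lambda$. Multiplication by $z/(B(1-su)^2)$ preserves widths, which proves (8).

**Conclusion.** Combining (6)–(8) and using $\lambda\le2N$,
$$\|G_sM_s\|\lesssim\frac{\mu(1+1/\delta)}{1-s},\qquad\|uG_sM_s\|\lesssim\frac\mu{(1-s)\lambda_s},\qquad\|uG_sM_s\|_-\lesssim\frac\mu{1-s}.$$
Insert these bounds into (5). Since $w(s)/(1-s)\le\mu/2$ and $\int_a^1\lambda_s^{-1}ds=2\mu/(1+\lambda)$, we obtain (4). The sequence $L$ is real because $\check L(-t)=\overline{\check L(t)}$. ∎

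### 1.4 Propagation of errors

Define
$$Q(x,y)=P(x,(-\infty,y])-P(x+1,(-\infty,y]).$$
If $F_m$ is summable, summation by parts gives
$$F_{mP}=F_mQ.\tag{10}$$
The variables $\Delta_{i-1}$ and $\Delta_i$ differ by one coin toss. Let $\Delta_i^\circ$ be the one with fewer coins, that is, $\Delta_i$ if $i\le N$ and $\Delta_{i-1}$ otherwise. Conditioning on the extra coin gives
$$Q(x,y)=\begin{cases}\mathbb P(x+\Delta_0=y),&x\ge0,\\ a\,\mathbb P(x+\Delta^\circ_{x^-}=y),&x<0.\end{cases}\tag{11}$$
Thus $Q$ is a chain that is killed with probability $\mu$ at each visit below capacity. It satisfies $0\le Q\le P$ entrywise.

**Proposition 3.** *For all $x,y\in\mathbb Z$ and $n\ge1$:*

*(a)* $U(x):=\sum_{j\ge0}Q^j(x,\mathbb Z)\lesssim(\sqrt N+x^+)/(\mu\delta)$;

*(b)* $Q^n(x,y)\le1/(2\sqrt{n\Lambda})$;

*(c)* $\|mP\|\lesssim\|F_m\|/\lambda$ *whenever $F_m$ is summable.*

*Proof for Proposition 3.* (a) Fix a nondecreasing $C^3$ function $p_0$ that vanishes on $(-\infty,-1]$ and equals $y+2-e^{-y}$ for $y\ge0$. Its first two derivatives are bounded, $|p_0'''(y)|\le Ce^{-y}$, and $p_0(y)\le C(y+1)^+$. Put
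$$\sigma=\sqrt N+\delta,\qquad\omega=C_0\sigma^3/N,\qquad p(x)=\omega\,p_0(x/\omega),$$
with a universal $C_0\ge1$ chosen below. Note that $\sigma\le\omega\lesssim\sqrt N$.

For $|\theta|=2/\sigma$,
$$\log\mathbb Ee^{\theta\Delta_0}\le\mu R(e^\theta-1)+\mu N(e^{-\theta}-1)\le C\mu.$$
Since $|v|^3e^{|v|}\le C(\cosh2v-1)$, it follows that $\mathbb E|\Delta_0|^3e^{|\Delta_0|/\sigma}\le C\mu\sigma^3$. Also $\mathbb E\Delta_0=-\mu\delta$ and $\mathbb E\Delta_0^2\ge2N\mu/3$. For $x\ge0$, Taylor's formula therefore gives
$$\mathbb Ep(x+\Delta_0)-p(x)\le-\mu\delta+\frac{e^{-x/\omega}}\omega\Big(-\frac{N\mu}3+\frac{C\mu\sigma^3}\omega\Big)\le-\mu\delta,$$
once $C_0$ is large enough.

For $x=-i<0$, the variable $\Delta=\Delta_i^\circ$ satisfies
$$\mu(i-1-\delta)\le\mathbb E\Delta\le\mu i,\qquad\operatorname{Var}\Delta\le\mu(2N+i).$$
If $i\le3\omega$, a second-order expansion gives $\mathbb Ep(x+\Delta)-p(x)\le C\mu\omega$. If $i>3\omega$, then $x+\mathbb E\Delta+\omega\le-i/3$, and so
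$$\mathbb Ep(x+\Delta)\le C\,\mathbb E(\Delta-\mathbb E\Delta-i/3)^+\le C\operatorname{Var}(\Delta)/i\le C\mu\omega.$$
Hence $\mathbb Ep(x+\Delta)\le p(x)+C_1\mu\omega$ for all $x<0$.

By (11), the nonnegative function $V=(p+C_1\omega+\delta)/(\mu\delta)$ satisfies $QV\le V-1$ on all of $\mathbb Z$. Iterating gives $U\le V$.

(b) We use the standard Cauchy–Schwarz bound on the total influence of an increasing event. Run the chain $(Y_j)$ with kernel $P$ from $x$, and let $A_j$ be the arrivals in step $j$. By (10),
$$Q^k(x',y)=P^k(x'+1,(y,\infty))-P^k(x',(y,\infty)).$$
The Poisson identity $\mathbb E(A-\Lambda)\psi(A)=\Lambda\mathbb E[\psi(A+1)-\psi(A)]$ then gives, for $1\le j\le n$,
$$\mathbb E\big[(A_j-\Lambda)1\{Y_n>y\}\big]=\Lambda(P^jQ^{n-j})(x,y)\ge\Lambda Q^n(x,y).$$
Summed over $j$, the left side is the covariance of an indicator with a variable of variance $n\Lambda$. It is therefore at most $\sqrt{n\Lambda}/2$, which proves (b).

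(c) The same argument applied to $1\{A>j\}$ shows that
$$\max_j\mathbb P(A=j)\le1/(2\sqrt\Lambda).\tag{12}$$
Each row of $Q$ is a subprobability mixture of shifts of the unimodal law of $A$. Thus
$$\sum_y|Q(x,y)-Q(x,y-1)|\le\min\{2,\Lambda^{-1/2}\}.$$
Finally, $N\mu=\Lambda+\mu\delta\le\Lambda+(N\mu+\beta^2)/2$, so $\lambda\lesssim\sqrt{1+\Lambda}$. Now (c) follows from (10). ∎

### 1.5 Proof of Theorem 1

Let $e=\pi-\hat\pi-\ell$. Then $E:=F_e=F_{\pi-\hat\pi}-L$ is summable. Since $\pi P=\pi$ and $r=\ell-\ell K$, we have $e-eP=\ell(P-K)$. By (10),
$$E=EQ+S,\qquad S=-\sum_{x<0}\ell(x)h_x,\tag{13}$$
where $h_x(y)=K(x,(-\infty,y])-P(x,(-\infty,y])$. Changing one coin at a time,
$$h_x(y)=\mu\sum_{i=1}^{x^-}\mathbb P\big(x+\Delta_i^\circ-1\{i\le N\}=y\big).$$
Thus $h_x/(\mu x^-)$ is a probability distribution whose atoms obey the bound (12). It is stochastically smaller than $P(x,\cdot)$. Since $Q\ge0$, it is also stochastically smaller than $P(0,\cdot)$, the law of $\Delta_0$.

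Proposition 3(a) and dominated convergence give $\|EQ^n\|\to0$. We may therefore iterate (13). Using $\mathbb E\Delta_0^+\le\sqrt{2N\mu}$ and (4),
$$\|E\|\le\sum_y|S(y)|U(y)\lesssim\mu\|\ell\|_-\frac{\sqrt N}{\mu\delta}\lesssim\alpha\mu^2\sqrt N.\tag{14}$$
Hence
$$d_W(\pi,\hat\pi)\le\|L\|+\|E\|\lesssim\alpha\mu^2\sqrt N.$$
Next, $\pi-\hat\pi=(\pi-\hat\pi)P+r$ and $\|r\|\le2\|\ell\|$. Proposition 3(c) and (4) give
$$\|\pi-\hat\pi\|\lesssim\alpha\mu^2\sqrt N/\lambda.$$
Applying (2) to the last two displays completes the proof of Theorem 1. ∎

We record one more consequence for use in Section 2. Iterate (13) only $n=\lceil1/\mu\rceil$ times. Proposition 3(b) and (12), followed by (14), (4) and (2), give
$$\sup_y|E(y)|\le\frac{\|E\|}{2\sqrt R}+\frac{\mu\|\ell\|_-}{2\sqrt\Lambda}\Big(1+\sum_{j=1}^{n-1}j^{-1/2}\Big)\le C\mu^2.\tag{15}$$
So the explicit function $F_{\hat\pi}+L$ approximates $F_\pi$ within $C\mu^2$ under the assumptions of Theorem 1.

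## 2 The leading term of the error

We now consider a sequence of systems in the QED regime with a vanishing discharge probability:
$$N\to\infty,\qquad\mu\to0,\qquad\beta\to\beta^*\in(0,\infty).\tag{16}$$
No relation between $N$ and $\mu$ is assumed. In this section, constants may depend on $\beta^*$. Halfin and Whitt [8] showed that $\alpha\to\alpha^*(\beta^*)$, where
$$\alpha^*(\beta)=\big(1+\beta\Phi(\beta)/\phi(\beta)\big)^{-1}$$
and $\phi,\Phi$ are the standard normal density and distribution function.

Put $\varepsilon=\mu^2\sqrt N/\lambda$, and define
$$\Theta(x)=\sum_{n\ge1}\frac2{x^2+4\pi^2n^2},\qquad J_j=\frac1{2\pi}\int_{-\pi}^\pi\Theta\big(2N\mu(1-\cos t)\big)\cos(jt)\,dt.$$

**Theorem 2.** *Under (16), the following hold.*

*(a) Uniformly in $j\in\mathbb Z$,*
$$F_\pi(j-1)-F_{\hat\pi}(j-1)=\alpha\delta\mu^2J_j+o(\varepsilon).$$
*If also $N\mu\to\infty$, then*
$$\pi([0,\infty))=\alpha-(1+o(1))\,\frac{\zeta(3/2)}{4\pi^{3/2}}\,\alpha\beta\,\mu^{3/2}.\tag{17}$$

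*(b) Both $d_K(\pi,\hat\pi)$ and $d_{TV}(\pi,\hat\pi)$ are of exact order $\varepsilon$, and $d_W(\pi,\hat\pi)$ is of exact order $\mu^2\sqrt N$.*

*(c) For each system, let $\pi'$ be any probability distribution on $\mathbb Z$ that is proportional to $\hat\pi$ on $\{x<0\}$. Then*
$$d_K(\pi,\pi')\ge\big(\tfrac12-o(1)\big)\,d_K(\pi,\hat\pi).$$

Part (c) describes the limit of the piecing technique. Once the piece below capacity is Poisson, no choice of its weight or of the other piece improves asymptotically on (1) by more than a factor of two.

Values of the zeta function are familiar in the opposite case $\mu=1$, where the QED limit is the maximum of a Gaussian random walk; see Chang and Peres [4] and Janssen, van Leeuwaarden and Zwart [10]. Those results rest on random-walk identities that do not apply directly when $\mu<1$.

### 2.1 Error profile

Substituting $s=1-\mu v$ in (5) gives
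$$z\check L=\alpha\delta\mu^2\int_0^1\frac{v(1-v)}2\,\rho zG_sM_s\,dv.$$
Let $x=N\mu|u|^2=2N\mu(1-\cos t)$. Direct integration and the partial fraction expansion of $\coth$ show that
$$\int_0^1\frac{v(1-v)}2\cdot\frac{xe^{-vx}}{1-e^{-x}}\,dv=\frac{\coth(x/2)}{2x}-\frac1{x^2}=\Theta(x).\tag{18}$$
We compare the two integrands at $t=y/\lambda$. Fix $v\in(0,1)$ and $y\ne0$, and regard both integrands as zero when $|y|>\pi\lambda$.

Under (16), $\lambda=o(\sqrt N)$. Since $|u|\ge c|y|/\lambda$, while $\kappa$ and $\delta/R$ are $O(N^{-1/2})$, we have $G_s\to1$. Also $\rho\to1$, $B\to1$ and $(1-su)/z\to1$. Using $u^2/z=-|u|^2$,
$$\chi_s=-\mu vRu+N\log(1+\mu vu/z)=-vx+O(\beta\sqrt{\mu x}+\mu x).$$
The same expansion with $v=1$ applies to $\chi$. As $x\le y^2$, it follows that
$$\rho zG_sM_s-\frac{xe^{-vx}}{1-e^{-x}}\to0.$$

By (6), (8) and $\lambda_s\ge\sqrt v\,\lambda$, the first integrand is bounded by $C(1+vy^2)^{-1}$. So is the second, because it is at most $v(1+x)e^{-vx}\le C(1+vx)^{-1}$. This bound is integrable over $(v,y)\in(0,1)\times\mathbb R$. Dominated convergence yields
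$$\int_{-\pi}^\pi\big|z\check L-\alpha\delta\mu^2\Theta(x)\big|\,dt=o(\varepsilon).$$
Hence $L(j-1)=\alpha\delta\mu^2J_j+o(\varepsilon)$ uniformly in $j$. Since $\mu^2=o(\varepsilon)$, the first claim of (a) follows from (15).

If $N\mu\to\infty$, dominated convergence also gives
$$\sqrt{N\mu}\,J_0\to\frac1{2\pi}\sum_{n\ge1}\int_{\mathbb R}\frac{2\,dy}{y^4+4\pi^2n^2}=\frac{\zeta(3/2)}{4\pi^{3/2}}.$$
This proves (17).

### 2.2 Lower bounds

By (18), $\Theta(x)$ lies between two constant multiples of $(1+\lambda^2t^2)^{-1}$. Therefore
$$\frac c\lambda\le J_0\le\frac C\lambda,\qquad|J_j|\le J_0,\qquad J_0-J_j\le\frac{C|j|}{\lambda^2},\qquad\sum_jJ_j^2\le\frac C\lambda.\tag{19}$$
The third bound uses $\int_{\mathbb R}(1-\cos jt)t^{-2}dt=\pi|j|$, and the fourth uses Parseval's identity.

Part (a) now shows that $d_K(\pi,\hat\pi)\sim\alpha\delta\mu^2J_0$, which is of exact order $\varepsilon$. Moreover, $J_j\ge J_0/2$ for $|j|\le c\lambda$. Summing over these $j$ gives $d_W(\pi,\hat\pi)\ge c\lambda\varepsilon$. Together with $d_K\le d_{TV}$ and Theorem 1, this proves (b).

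For (c), fix $n\ge1$. By (19), there is an integer $j\in[-n\lambda,0]$ with $|J_j|\le CJ_0/\sqrt n$. Let $\eta=F_{\hat\pi}(j-1)/F_{\hat\pi}(-1)\le1$. The atoms of $\hat\pi$ are $O(N^{-1/2})$ and $\lambda=o(\sqrt N)$, so $\eta\to1$. The linear functional
$$\Psi(m)=\eta F_m(-1)-F_m(j-1)$$
vanishes at both $\hat\pi$ and $\pi'$. Thus, by (a),
$$2d_K(\pi,\pi')\ge\Psi(\pi-\pi')=\Psi(\pi-\hat\pi)\ge\alpha\delta\mu^2J_0\big(1-C/\sqrt n-o(1)\big).$$
Letting $n\to\infty$ completes the proof of Theorem 2. ∎

## 3 Consequences for the discrete-time diffusion process

The discrete-time diffusion of [5] is
$$X^*_{k+1}=X_k^*+\mu(X_k^*)^-+\xi_k,$$
where the $\xi_k$ are independent and identically distributed normal variables with negative mean. After a change of unit, we may take their mean to be $-\mu\beta$ and their variance to be $\mu(2-\mu)$, where $\beta>0$ is now a free parameter. For the parameters used in [5], the unit is $\sqrt R$ and $\beta=(N-R)/\sqrt R$. Let $\pi^*$ be the stationary density.

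### 3.1 Joining the Gaussian and exponential pieces

In these units, the formula $\tilde\pi$ of [5] and our replacement $\hat\pi^*$ are the probability densities
$$\tilde\pi(x)\propto\begin{cases}\phi(x+\beta),&x<0,\\ \phi(\beta)e^{-\beta x/b},&x\ge0,\end{cases}\qquad\hat\pi^*(x)\propto\begin{cases}\phi(x+\beta),&x<0,\\ b^{-1}\phi(\beta)e^{-\beta x/b},&x\ge0.\end{cases}$$
The second jumps at zero by the factor $1/b=2/(2-\mu)$. It gives mass $\alpha^*=\alpha^*(\beta)$ to $[0,\infty)$.

**Theorem 3.** *For all $\beta>0$ and $0<\mu\le1/3$, with a universal constant $C$,*
$$d_{TV}(\pi^*,\hat\pi^*)\le C\mu^{3/2},\qquad d_W(\pi^*,\hat\pi^*)\le C\mu^2,$$
*whereas*
$$\Big|d_{TV}(\pi^*,\tilde\pi)-\frac{\mu\,\alpha^*(1-\alpha^*)}{2-\mu\alpha^*}\Big|\le C\mu^{3/2}.$$
*For fixed $\beta$, as $\mu\to0$,*
$$\pi^*([0,\infty))=\alpha^*-(1+o(1))\,\frac{\zeta(3/2)}{4\pi^{3/2}}\,\alpha^*\beta\,\mu^{3/2}.$$

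*Proof for Theorem 3.* Fix $\mu$ and $\beta$, let $N\to\infty$ with $R=N-\beta\sqrt N$, and divide the centered count by $\sqrt N$. By the central limit theorem and $\alpha\to\alpha^*$, the scaled $\hat\pi$ converges weakly to $\hat\pi^*$. The Wasserstein bound of Theorem 1 then shows that the scaled $\pi$ is tight.

Suppose $x_N/\sqrt N\to x$. The scaled increment from $x_N$ converges to a normal law with mean $\mu(x^--\beta)$ and variance $\mu(2-\mu)$. Hence every limit point of the scaled $\pi$ is stationary for $X^*$. The transition density of $X^*$ is positive everywhere, so the stationary law is unique, and the scaled $\pi$ converges to $\pi^*$. Both $d_{TV}$ and $d_W$ are lower semicontinuous under weak convergence, so the first two bounds follow from Theorem 1.

The laws $\tilde\pi$ and $\hat\pi^*$ have the same conditional distributions on each half-line. The former gives mass $b\alpha^*/(1-\mu\alpha^*/2)$ to $[0,\infty)$. Therefore
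$$d_{TV}(\tilde\pi,\hat\pi^*)=\frac{\mu\alpha^*(1-\alpha^*)}{2-\mu\alpha^*},$$
and the triangle inequality gives the third bound.

Finally, take any sequence $\mu_n\to0$. Choose $N_n\ge\mu_n^{-2}$ so large that $|\pi([0,\infty))-\pi^*([0,\infty))|$ and $|\alpha-\alpha^*|$ are both at most $\mu_n^2$. Applying (17) along this sequence proves the last claim. ∎

For illustration, take $\beta=1$ and the mean length of stay of 5.3 days used in [5]. The main term of the error in the full-occupancy probability is about $0.017$ for $\tilde\pi$ and about $0.002$ for $\hat\pi^*$. These figures evaluate the main terms only and are not certified bounds.

### 3.2 The reference density

The formula $\tilde\pi$ has a second role in [5], as the reference density of a projection algorithm. Convergence of that algorithm is stated there under the conjecture that $\pi^*/\tilde\pi\in L^2(\mathbb R,\tilde\pi)$. The weights of the two pieces do not matter for this purpose, and the conjecture is true.

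**Proposition 4.** *For every $\beta>0$ and $0<\mu<1$, the ratio $\pi^*/\tilde\pi$ is bounded.*

*Proof for Proposition 4.* The map $f(x)=x+\mu x^-$ is increasing and satisfies $ax\le f(x)\le x^+$. Let $X$ have density $\pi^*$. Run the recursions driven by these three maps from $X$ with the same noise, and let time tend to infinity. This shows that $f(X)$ lies stochastically between $aZ$ and $W$. Here $Z$ is normal with mean $-\beta$ and variance $1$, and $W=\sup_{k\ge0}(\xi_1+\dots+\xi_k)$. With $\gamma=\beta/b$ we have $\mathbb Ee^{\gamma\xi_1}=1$, so the martingale maximal inequality gives $\mathbb P(W\ge y)\le e^{-\gamma y}$ for all $y$.

Let $g$ be the density of $\xi_1$, with mode $\theta=-\mu\beta$. Then $\pi^*(x)=\mathbb Eg(x-f(X))$. Using the nonincreasing majorant $g(\,\cdot\vee\theta)$,
$$\pi^*(x)\le\int_\theta^\infty|g'(y)|\,\mathbb P(W\ge x-y)\,dy\le e^{-\gamma x}\int_\theta^\infty|g'(y)|e^{\gamma y}dy.$$
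This bounds the ratio on $[0,\infty)$. Using the nondecreasing majorant $g(\,\cdot\wedge\theta)$,
$$\pi^*(x)\le\mathbb Eg(x-aZ)+g(\theta)\,\mathbb P(aZ<x-\theta).$$
The first term equals $\phi(x+\beta)$. The second is $O(\phi(x+\beta))$ on $x<0$, because $aZ$ is normal with variance $a^2<1$. ∎
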